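# LIMIT LAWS FOR THE $L_2$ ERROR OF THE POSITIVE WAVELET DENSITY ESTIMATOR UNDER SLOW POLYNOMIAL MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated squared error of the positive wavelet density estimator is studied for stationary observations with a square integrable density and strong mixing coefficients $O(k^{-b})$, for any $b>1$. Under growth conditions on the resolution $2^m$ and a bound on the bias, its distribution is asymptotically that of a Gaussian quadratic form. This gives the form of all limit laws and a necessary and sufficient condition for normality. Non-normal limits occur for every $1<b<2$. Suppose that the density has a Lipschitz derivative and that the bivariate laws satisfy absolute continuity, correlation and nondegeneracy conditions. Then, for $1<b<3$, Ghorai's central limit theorem extends to $2^m\to\infty$, $2^m=o(n^{\kappa})$, where $\kappa=\max\{3b-1,12(b-1)\}/(6(b+1))$, and this range cannot be enlarged. At $2^m\asymp n^{1/5}$ the critical mixing exponent is therefore $11/9$.

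*Key words and phrases:* Positive wavelet density estimator, integrated squared error, strong mixing, invariance principle.

## 1. Introduction

Let $X_1,\ldots,X_n$ be consecutive terms of a strictly stationary sequence with marginal density $f$, and let $I_n=\int(\hat f_n-f)^2dx$ be the error of an estimator $\hat f_n$. For independent data, asymptotic normality of quadratic errors of kernel estimators goes back to Bickel and Rosenblatt (1973) and Hall (1984). Orthogonal wavelet estimators were treated by Zhang and Zheng (1999), and Lu (2012) added a rate of convergence. Ghorai (2003) considered the positive wavelet estimator of Walter and Shen (1999) at resolution $2^m$. For independent data and twice differentiable $f$, he obtained three normal limits, according to the behaviour of $2^{5m}/n$.

Central limit theorems for quadratic errors under absolute regularity were proved by Takahata and Yoshihara (1987), Harel and Puri (1996), Tenreiro (1997) and Neumann and Paparoditis (2000). Degenerate U-statistics with varying kernels were studied under mixing by Fan and Li (1999), Gao and Hong (2008), Kim *et al.* (2011) and Liu (2026). These works give sufficient conditions for a normal limit, which combine a mixing rate with assumptions on joint densities or mixed moments. The required rate can be fast. For a time series with polynomial mixing, the bound in Theorem 3.5 of Liu (2026) can tend to zero only if the exponent exceeds 16.

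This paper treats strong mixing of order $k^{-b}$ for every $b>1$. In this generality $I_n$ need not be asymptotically normal, and the appropriate result is an invariance principle. Under conditions (A)–(C) below, Theorem 3.1 shows that $\hat f_n$ may be replaced by a Gaussian process with the same mean and covariance. No joint density is assumed. Normality is then equivalent to an eigenvalue condition, which involves only the laws of the pairs $(X_0,X_k)$. For smooth $f$, and under conditions on these pairs, Theorem 3.2 extends Ghorai's three cases to an explicit range of resolutions. Theorem 3.3 shows that this range is exact for every $1<b<3$, and that non-normal limits do occur. No optimality is claimed for $b\ge3$.

Several tools are borrowed. The Hilbert space covariance inequality is due to Dehling and Philipp (1982). Gaussian replacement in quadratic forms of independent variables was developed by Rotar' (1979); see also Xu *et al.* (2019). Martingale approximation goes back to Gordin (1969). The counterexamples adapt the renewal constructions of Davydov (1973) and Doukhan *et al.* (1994). The main steps added here are Lemmas 3.4 and 3.5, which make the replacement possible under slow strong mixing without coupling.

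## 2. Notations and some preliminaries

Let $\phi$ be a compactly supported orthonormal scaling function of class $C^2$ with $\int\phi=1$, and put $\rho_\alpha(x)=\sum_j\alpha^{|j|}\phi(x-j)$. Fix $\alpha\in(0,1)$ such that $\rho_\alpha\ge0$ (Walter and Shen (1999)). With $N=2^m$, define

$$K(x,y)=\Big(\frac{1-\alpha}{1+\alpha}\Big)^2\sum_k\rho_\alpha(x-k)\rho_\alpha(y-k),\qquad K_m(x,y)=NK(Nx,Ny),$$

and $\hat f_n(x)=n^{-1}\sum_{i=1}^nK_m(x,X_i)$. The kernel satisfies

$$K(x,y)=K(y,x)=K(x+1,y+1),\quad 0\le K(x,y)\le Ce^{-c|x-y|},\quad \int K(x,y)dy=1. \tag{2.1}$$

The projection kernel of $\phi$ reproduces polynomials of degree at most two (Meyer (1992), Chapter 2). The kernel $K$ is its average over independent integer shifts of the two arguments, with weights proportional to $\alpha^{|j|}$. Hence

$$\int K(x,y)(y-x)dy=0,\qquad \int K(x,y)(y-x)^2dy=2\mu,\qquad \mu=\frac{2\alpha}{(1-\alpha)^2}. \tag{2.2}$$

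As in Ghorai (2003), let $\tilde K(x,y)=\int K(x,z)K(z,y)dz$ and $D_4(\alpha)=\int_0^1\int\tilde K^2(x,y)\,dy\,dx$.

Let $H=L_2(\mathbb R)$. Elements of $H\otimes H$ are identified with Hilbert–Schmidt operators. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $H$ or its tensor powers, and $\|\cdot\|_{op}$ is the operator norm. The norm $\|\cdot\|$ is monotone on positive semidefinite operators and is bounded there by the trace. For random elements of Hilbert spaces, the Cauchy–Schwarz inequality applied with an independent copy gives

$$\|E\,U\otimes V\|^2\le\|E\,U\otimes U\|\,\|E\,V\otimes V\|. \tag{2.3}$$

Let $\mathcal F_i=\sigma(X_j:j\le i)$ and $\mathcal F^i=\sigma(X_j:j\ge i)$. The strong mixing coefficients are $a_0=1$ and

$$a_k=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_0,\ B\in\mathcal F^k\},\qquad k\ge1.$$

The following condition is assumed throughout.

**(A):** $f\in L_2(\mathbb R)$, and $a_k=O(k^{-b})$ for some $b>1$.

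Let $U$ and $V$ be bounded random elements of a separable Hilbert space, measurable for $\mathcal G\subset\mathcal F_i$ and $\mathcal F^{i+k}$ respectively. Then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le18a_k\|U\|_\infty\|V\|_\infty,\qquad E\|E(V|\mathcal G)-EV\|\le18a_k\|V\|_\infty. \tag{2.4}$$

For the first inequality see Dehling and Philipp (1982) or Lemma 2 of Merlevède *et al.* (1997). The second follows by taking for $U$ the direction of $E(V|\mathcal G)-EV$.

The integral operator with kernel $K_m$ is also denoted by $K_m$. By (2.1) it is a contraction on $L_1$, $L_2$ and $L_\infty$, and an approximate identity on $L_1$ and $L_2$. Define

$$h_x=K_m(\cdot,x),\qquad f_m=K_mf,\qquad g=f_m-f,\qquad Y_i=h_{X_i}-f_m,$$
$$S_I=\sum_{i\in I}Y_i,\qquad S_p=\sum_{i=1}^pY_i,\qquad \Sigma_p=\operatorname{Cov}S_p,\qquad \Gamma_k=E\,Y_0\otimes Y_k,\qquad \Gamma=\sum_{k\in\mathbb Z}\Gamma_k.$$

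Since $\|Y_i\|^2\le CN$, (2.4) gives, for every bounded operator $T$,

$$|E\langle Y_0,TY_k\rangle|\le CNa_{|k|}\|T\|_{op},\qquad \|\Gamma_k\|\le CNa_{|k|},\qquad E\|S_I\|^2\le CN|I|. \tag{2.5}$$

Consequently, for $p\le n$,

$$\|\Sigma_p-p\Gamma\|\le CNe_n,\qquad e_n=\sum_{k\ge1}\min(k,n)k^{-b}\le C(n^{2-b}+\log n). \tag{2.6}$$

The error is $I_n=\|S_n/n+g\|^2$. Let $G_n$ be a centred Gaussian element of $H$ with the covariance $\Sigma_n/n^2$ of $\hat f_n$, and let $\lambda_n$ be the largest eigenvalue of this covariance. Put $I_n^*=\|G_n+g\|^2$. Then $EI_n^*=EI_n$ and

$$s_n^2:=\operatorname{Var}I_n^*=2n^{-4}\|\Sigma_n\|^2+4n^{-2}\langle g,\Sigma_ng\rangle.$$

## 3. Main results

The auxiliary results are stated first and are proved in Section 4. The theorems and their proofs come after these statements.

Let $\gamma_n$ equal $n^{2/(b+1)}$, $(n\log n)^{1/2}$ or $n^{1/2}$ according as $b<3$, $b=3$ or $b>3$. Let $\varrho_k$ be the maximal correlation of the two variables $X_0$ and $X_k$. The following conditions will be used.

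**(B):** $N\to\infty$, $N/n\to0$ and $N\gamma_n=o(n^2s_n)$.

**(C):** Either the $X_i$ are independent, or $\|K_mg\|_\infty=O(\sqrt n\,s_n)$.

**(D):** Each pair $(X_0,X_k)$, $k\ge1$, has a density, and $\sum_ka_k(\varrho_0+\cdots+\varrho_k)<\infty$.

The series in (D) converges whenever $b>2$. It converges for every $b>1$ if $\sum\varrho_k<\infty$.

LEMMA 3.1. *If $N\to\infty$, then $\|\Sigma_n\|\ge cn\sqrt N$, and hence $s_n\ge c\sqrt N/n$, for large $n$.*

Define

$$v=n^2s_n,\qquad q_0=(v/N)^{1/2},\qquad \delta_n=nq_0^{-4}\sum_{k\ge1}\min(k,q_0)^2k^{-b},\qquad \Lambda=n^{(b-1)/(b+1)}.$$

LEMMA 3.2. *Assume (B).*

(i) *We have $q_0\to\infty$, $q_0=o(n)$ and $nq_0^{-b-1}\le C\delta_n\to0$. Also $Ne_n=o(v)$, $nN/v=o(\Lambda)$ and $\Lambda^4n^{-b}\to0$.*

(ii) *Fix $c_0>0$. For large $n$, if $\ell\ge c_0q_0$ and $I$ is a union of $\nu$ disjoint intervals of length at most $\ell$, then $\|\operatorname{Cov}S_I\|\le C\nu\ell v/n$. Here $C$ does not depend on $c_0$.*

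Fix an integer $J\ge2$. Choose $R$ with $q_0\le n/(J^22^R)<2q_0$, and put $q=\lceil n/(J^22^R)\rceil$ and $\ell_r=2^rq$. For $0\le r\le R$, cut $\{1,\ldots,n\}$ into consecutive *cells of level $r$*, of length $\ell_r$, the last one possibly shorter. Let $V_{rj}$ be the sum of the $Y_i$ over the $j$th such cell.

For large $n$ there are $J^2$ cells of level $R$. Deleting those numbered $J,2J,\ldots,J^2$ leaves $J$ *blocks* $B_1,\ldots,B_J$. They are at distance at least $n/J^2$ from each other, and their common length $p$ satisfies $p/n\to(J-1)/J^2$. Put

$$u_j=S_{B_j}/\sqrt v,\qquad \zeta_i=\frac{2\langle Y_i,g\rangle}{ns_n},\qquad x_j=\sum_{i\in B_j}\zeta_i.$$

Limits are taken as $n\to\infty$ with $J$ and $\varepsilon\in(0,1)$ fixed, and inequalities are asserted for large $n$. Constants depend on $J$ or $\varepsilon$ only when a subscript says so.

LEMMA 3.3. *For all $\ell\ge1$,*
$$\operatorname{Var}\|S_\ell\|^2\le2\|\Sigma_\ell\|^2+C\ell N^2\sum_{k=1}^{\ell}k^{2-b}.$$
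*Under (B), $\sum_{|i-j|\le1}\langle V_{0i},V_{0j}\rangle=E\|S_n\|^2+o_P(v)$.*

LEMMA 3.4. *Under (B),*
$$v^{-1}\big(\|S_n\|^2-E\|S_n\|^2\big)=2\sum_{j<k}\langle u_j,u_k\rangle+\mathcal R_n+o_P(1),\qquad E\mathcal R_n^2\le C/J.$$

LEMMA 3.5. *Under (B) there is a centred $H$-valued function $w$ of $X_1,\ldots,X_p$ such that*

(i) *$\|w\|^2\le4\Lambda$, $E\|w\|^2=o(\Lambda)$ and $\|\operatorname{Cov}(u_1-w)\|\to0$;*

(ii) *$E\langle w,w'\rangle^4\le CJ^{-4}$ for an independent copy $w'$, and $E\langle w,Tw\rangle^2\le CJ^{-2}\|T\|^2$ for positive semidefinite $T$.*

LEMMA 3.6. *Under (B) and (C), $E(\sum_{i\in I}\zeta_i)^2\le C|I|/n$ for every $I$. Moreover, there is a centred function $y$ of $X_1,\ldots,X_p$ with $|y|\le C_\varepsilon J^{-1/2}$ and $E(x_1-y)^2\le\varepsilon^2/J$.*

LEMMA 3.7. *Every subsequence has a further subsequence along which $(I_n^*-EI_n)/s_n$ converges in law to*

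$$d_0Z_0+\sum_{j\ge1}\{c_j(Z_j^2-1)+d_jZ_j\}. \tag{3.1}$$

*Here the $Z_j$ are independent standard normal variables, $c_1\ge c_2\ge\cdots\ge0$, and $c_1=\lim\lambda_n/s_n$. This law is continuous and has variance one. It is normal if and only if $c_1=0$.*

When $f$ has a Lipschitz derivative, define

$$\sigma_1^2=2D_4(\alpha)\int f^2dx,\qquad \sigma_3^2=4\mu^2\sum_{k\in\mathbb Z}\operatorname{Cov}(f''(X_0),f''(X_k)).$$

LEMMA 3.8. *Let $f$ have a Lipschitz derivative, and let $N\to\infty$.*

(i) *The density $f$ is bounded, $\operatorname{Var}f''(X_0)>0$, $\|g\|_\infty\le CN^{-2}$, and $4N^4n^{-1}\langle g,\Sigma_ng\rangle\to\sigma_3^2$.*

(ii) *Under (D), $2\|\Sigma_n\|^2/(n^2N)\to\sigma_1^2$ and $\lambda_n=o(\sqrt N/n)$.*

LEMMA 3.9. *Let $P(\tau>k)=(k+1)^{-b-1}$ for integers $k\ge0$. Cut $\mathbb Z$ into runs by the stationary renewal process with integer spacing $\tau$. Given the runs, fill them independently with values $X_i$, using a law that depends only on the length of the run. Then $(X_i)$ is stationary and $a_k=O(k^{-b})$.*

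THEOREM 3.1. *Assume (A), (B) and (C). Then*

$$\sup_x|P(I_n\le x)-P(I_n^*\le x)|\to0. \tag{3.2}$$

*The sequence $(I_n-EI_n)/s_n$ is tight, all its limit laws have the form (3.1), and*

$$\frac{I_n-EI_n}{s_n}\xrightarrow{\mathcal D}N(0,1)\quad\text{if and only if}\quad\frac{\lambda_n}{s_n}\to0.$$

*If this condition fails, no other centring and scaling gives a standard normal limit.*

PROOF. For $J$ pairs in $H\times\mathbb R$ write $Q(u,x)=2\sum_{j<k}\langle u_j,u_k\rangle+\sum_jx_j$. The deleted cells contain at most $2n/J$ indices. By Lemmas 3.4 and 3.6, $(I_n-EI_n)/s_n-Q(u,x)$ is therefore $o_P(1)$ plus a variable with second moment at most $C/J$.

Let $u_1^*,\ldots,u_J^*$ be independent centred Gaussian elements with covariance $\Sigma_n/(Jv)$, independent of the sample. Put $x_j^*=2\sqrt v\langle u_j^*,g\rangle/(ns_n)$. Taking $G_n=n^{-1}\sqrt v\sum u_j^*$, we get

$$(I_n^*-EI_n)/s_n=Q(u^*,x^*)+\sum_j\big(\|u_j^*\|^2-E\|u_j^*\|^2\big).$$

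The last sum has variance at most $1/J$. It remains to compare $Q(u,x)$ with $Q(u^*,x^*)$.

*Truncation.* Let $(w_j,y_j)$ be the functions of Lemmas 3.5 and 3.6 evaluated on $B_j$. Suppose that $U$ and $V$ are centred functions of different blocks with $E\|U\|^2+E\|V\|^2=o(\Lambda)$. The event $F=\{\|U\|^2\le\Lambda,\|V\|^2\le\Lambda\}$ has probability tending to one. By (2.4) in $H\otimes H$,

$$E\langle U,V\rangle^21_F\le\|\operatorname{Cov}U\|\,\|\operatorname{Cov}V\|+C_J\Lambda^2n^{-b}.$$

Applying this to $\langle u_j-w_j,u_k\rangle$ and $\langle w_j,u_k-w_k\rangle$ gives $\langle u_j,u_k\rangle-\langle w_j,w_k\rangle=o_P(1)$.

Under (C), the variables $x_j-y_j$ are either independent or $O(\sqrt n)$. Their covariances are thus $O(n^{1-b})$, and $E(\sum_j(x_j-y_j))^2\le\varepsilon^2+o(1)$.

*Second moments.* Define
$$\Delta_1=\operatorname{Cov}w_1-\operatorname{Cov}u_1^*,\qquad \Delta_2=Ey_1w_1-Ex_1^*u_1^*,\qquad \Delta_3=Ey_1^2-Ex_1^{*2}.$$

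The three second moments of $(u_1,x_1)$ equal $p/n$ times those of $(S_n/\sqrt v,\sum_{i\le n}\zeta_i)$, up to $o(1)$. Indeed, equality is exact for independent data. Otherwise $|\zeta_i|\le Cn^{-1/2}$, and the argument for (2.6) bounds the errors by constant multiples of $Ne_n/v$, $e_n/n$ and their geometric mean. Using (2.3) and Lemmas 3.5 and 3.6, we obtain

$$\|\Delta_1\|+\|\Delta_2\|+|\Delta_3|\le C(\varepsilon+J^{-1})/J+o(1). \tag{3.3}$$

*Replacement.* For each $k$, take the pairs $(w_j,y_j)$ for $j<k$, $(0,0)$ for $j=k$, and $(u_j^*,x_j^*)$ for $j>k$. Let $Q_k$ be the resulting value of $Q$, and let $A_k$ be the sum of the first components. Put $\xi_k=2\langle A_k,w_k\rangle+y_k$ and $\xi_k^*=2\langle A_k,u_k^*\rangle+x_k^*$. For fixed real $t$,

$$Ee^{itQ(w,y)}-Ee^{itQ(u^*,x^*)}=\sum_{k=1}^JEe^{itQ_k}\big(e^{it\xi_k}-e^{it\xi_k^*}\big). \tag{3.4}$$

Condition on the Gaussian variables. The real and imaginary parts of $e^{itQ_k}\xi_k$, $e^{itQ_k}\xi_k^2$ and $\xi_k^4$ are finite sums of inner products. In each of them, one factor is a tensor formed from $(w_k,y_k)$ and the other depends on earlier blocks. The product of their norms is at most $C_{J,\varepsilon}(\Lambda+\sum_j\|u_j^*\|^2)^4$, whose mean is $O(\Lambda^4)$.

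By (2.4), replacing block $k$ by an independent copy changes these expectations by $O(\Lambda^4n^{-b})=o(1)$. In the polynomials $\xi_k^4$ and $\xi_k^{*4}$, all blocks can be replaced in this way, starting with the last.

For independent blocks, Lemma 3.5(ii) and the Gaussian fourth moment formula bound the fourth moment of each inner product occurring in $\xi_k$ or $\xi_k^*$ by $CJ^{-4}$. Given the $k$th pair, these inner products are independent and centred. Hence

$$E\xi_k^4+E\xi_k^{*4}\le C_\varepsilon J^{-2}+o(1).$$

Taylor's formula now bounds the $k$th term of (3.4) by

$$\tfrac12t^2E\big|4\langle A_k,\Delta_1A_k\rangle+4\langle A_k,\Delta_2\rangle+\Delta_3\big|+C_\varepsilon|t|^3J^{-3/2}+o(1).$$

We have $\|E\,A_k\otimes A_k\|\le C$, because $\|E\,w_i\otimes w_j\|\le C_J\Lambda n^{-b}$ for $i\ne j$. Therefore
$$E|\langle A_k,\Delta_1A_k\rangle|\le E\langle A_k,|\Delta_1|A_k\rangle\le C\|\Delta_1\|,\qquad E|\langle A_k,\Delta_2\rangle|\le C\|\Delta_2\|.$$
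By (3.3), the upper limit of the modulus of (3.4) is at most $Ct^2(\varepsilon+J^{-1})+C_\varepsilon|t|^3J^{-1/2}$.

Let $J\to\infty$ and then $\varepsilon\to0$. The characteristic functions of $(I_n-EI_n)/s_n$ and $(I_n^*-EI_n)/s_n$ then differ by $o(1)$. Lemma 3.7 and Pólya's theorem give (3.2), the form of the limits and the criterion. The last assertion follows from the convergence of types theorem. ∎

*Remark 3.1.* By Lemma 3.1, (B) holds whenever $N\to\infty$ and $N=o(n^2/\gamma_n^2)$. Condition (C) holds, for example, if $f$ is Hölder of order $\beta\le1$ and $N\ge cn^{1/(2\beta+1)}$. The proof also applies with $g$ replaced by $0$ throughout. It then concerns $\|\hat f_n-E\hat f_n\|^2$, and (C) is automatic. Only (2.1) is used, so the theorem also covers histograms, and kernel estimators with a bounded, symmetric, compactly supported probability kernel and bandwidth $1/N$.

For $1<b<3$ define

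$$\kappa(b)=\max\Big\{\frac{3b-1}{6(b+1)},\ \frac{2(b-1)}{b+1}\Big\}.$$

Both expressions increase with $b$, and both equal $1/5$ at $b=11/9$.

THEOREM 3.2. *Assume (A) and (D). Let $f$ have a Lipschitz derivative, and let $\sigma_3^2>0$. Suppose that $m\to\infty$ and*

$$2^m=o(n^{\kappa(b)})\ \text{ if }b<3,\qquad 2^m=o(n/\log n)\ \text{ if }b=3,\qquad 2^m=o(n)\ \text{ if }b>3.$$

*Then*

$$\frac{I_n-EI_n}{(\sigma_1^22^mn^{-2}+\sigma_3^22^{-4m}n^{-1})^{1/2}}\xrightarrow{\mathcal D}N(0,1).$$

*In particular, along any sequence of sample sizes,*

$$\begin{aligned}
n2^{-m/2}(I_n-EI_n)&\xrightarrow{\mathcal D}N(0,\sigma_1^2)&&\text{if }2^{5m}/n\to\infty,\\
\sqrt n\,2^{2m}(I_n-EI_n)&\xrightarrow{\mathcal D}N(0,\sigma_3^2)&&\text{if }2^{5m}/n\to0,\\
n^{9/10}(I_n-EI_n)&\xrightarrow{\mathcal D}N(0,\theta^{1/5}\sigma_1^2+\theta^{-4/5}\sigma_3^2)&&\text{if }2^{5m}/n\to\theta\in(0,\infty).
\end{aligned}$$

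PROOF. Lemma 3.8 gives $s_n^2\sim\sigma_1^2Nn^{-2}+\sigma_3^2N^{-4}n^{-1}$, $\lambda_n=o(s_n)$ and (C). The assumed range of $N$ gives $N=o(n)$ and $N\gamma_n=o(n\sqrt N+n^{3/2}N^{-2})$, which is (B). Theorem 3.1 applies. ∎

*Remark 3.2.* For independent data, Theorem 3.2 is Ghorai's Theorem 3.1 with two misprints corrected. The factor $\int f^2$, present in the proof of his Lemma 3.6, is missing from his $\sigma_1^2$, and his $2^{3m}/n$ should be $2^{5m}/n$. His Taylor expansion needs $f$ and $f'$ to be continuous at the break points, and then $f'$ is Lipschitz.

For independent data without this continuity, Theorem 3.1 still gives normality with the norming $s_n$, for every $f\in L_2$ and $N\to\infty$, $N=o(n)$. Indeed $n\lambda_n\le\|f_m\|_\infty\le t+C\sqrt N\|f1_{\{f>t\}}\|$ for every $t>0$, so that $\lambda_n=o(s_n)$.

THEOREM 3.3. *Let $f$ be any density with a Lipschitz derivative.*

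(i) *For each $1<b<3$ there is a stationary sequence with marginal density $f$ that satisfies (A), (D) and $\sigma_3^2>0$, and has the following property. If $N\to\infty$, $N=o(n)$ and $\limsup Nn^{-\kappa(b)}>0$, then (3.2) fails, and no centring and scaling makes $I_n$ asymptotically standard normal.*

(ii) *For each $1<b<2$ there is a stationary sequence with marginal density $f$ such that, for $N\asymp n^{1/5}$, conditions (A)–(C) hold and $s_n\asymp\lambda_n\asymp N^{1/b}/n$. All limit laws in Theorem 3.1 are then non-normal.*

PROOF. (i) Use Lemma 3.9. For a run of length $k$, draw $\xi$ from $f$. Fill the run with conditionally independent values from $f$ conditioned on the dyadic interval of length $2^{-k}$ containing $\xi$.

Given the runs, each $X_i$ has density $f$, each pair has a density, and different runs are independent. Thus $\varrho_k$ is at most the probability that $0$ and $k$ share a run, which is $O(k^{-b})$. This proves (D). The covariances in $\sigma_3^2$ are nonnegative by conditional independence within runs, so $\sigma_3^2>0$ by Lemma 3.8(i).

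Pass to a subsequence on which $N\ge cn^{\kappa(b)}$. Then $n\sqrt N+n^{3/2}N^{-2}=O(N\gamma_n)$. Let $\tau_j$ be the lengths of the runs, cut to $\{1,\ldots,n\}$, and let $V_j$ be the corresponding sums of the $Y_i$. We have

$$n^2(I_n-\|g\|^2)=\sum_j\|V_j\|^2+\sum_{i\ne j}\langle V_i,V_j\rangle+2n\langle S_n,g\rangle. \tag{3.5}$$

Given the runs, the $V_j$ are independent and centred, with covariances at most $\tau_j^2\Gamma_0$. Also $\|\Gamma_0\|^2\le\|f\|_\infty E\|Y_0\|^2\le CN$. The second sum therefore has conditional second moment at most $CN(\sum\tau_j^2)^2$. Since $E\tau^2<\infty$, we have $\sum\tau_j^2\le Cn$ with probability tending to one. The last term of (3.5) has variance $O(n^3N^{-4})$. After division by $N\gamma_n$, these two terms are tight and their limit laws have finite variance.

For a complete run of length $\tau$ we have $\|V\|^2\le CN\tau^2$. If $\tau\ge m$, all its values lie in an interval of length $1/N$. By (2.1), $\sum h_{X_i}$ then has mass at least $\tau/2$ on an interval of length $C/N$, so $\|V\|^2\ge cN\tau^2$ for large $N$. Hence

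$$cx^{-(b+1)/2}\le nP(\|V\|^2>xN\gamma_n)\le Cx^{-(b+1)/2}. \tag{3.6}$$

The upper bound holds for all $x>0$, and the lower bound for each fixed $x$ and large $n$.

The number of runs is $n/E\tau+O_P(\sqrt n)$, and the two end runs have length $O_P(1)$. Up to $O_P(N\sqrt n)=o_P(N\gamma_n)$, the first sum in (3.5) is therefore a sum of $\lfloor n/E\tau\rfloor$ independent copies of $\|V\|^2$. Centre this sum and divide it by $N\gamma_n$. Since $1<(b+1)/2<2$, the upper bound in (3.6) and truncation at $1$ show that it is tight. Every limit law is infinitely divisible, and by the lower bound its Lévy measure has infinite second moment.

So an affine transform of $I_n$ converges along a subsequence to a law with infinite variance. By the convergence of types theorem this excludes asymptotic normality. In view of Lemma 3.7, it also excludes (3.2).

(ii) Fix $x_0$ with $f(x_0)>0$. The run containing $0$ has length $k$ with probability $\pi_k=kP(\tau=k)/E\tau$. Choose nested intervals $F_k$ centred at $x_0$, with $F_0=\mathbb R$ and $\int_{F_k}f=\sum_{j>k}\pi_j$. Fill a run of length $k$ with a single repeated value $\xi$, drawn from $f$ conditioned on $F_{k-1}\setminus F_k$. The marginal density is $f$, and runs longer than $CN^{1/b}$ have $|\xi-x_0|\le1/N$.

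Let $u=\sqrt N\,1_{\{|x-x_0|\le C/N\}}$ and $\psi=K_mu$. For large $C$, we have $\psi\ge\sqrt N/2$ within $1/N$ of $x_0$, while $\|u\|$ and $E\psi(X_0)$ are bounded. For fixed $m$, the central limit theorem for regenerative processes (Asmussen (2003), Section VI.3) applies to $\sum\psi(X_i)$, with limiting variance $E[\tau^2(\psi(\xi)-E\psi(X_0))^2]/E\tau$. By Fatou's lemma this variance is at most $\langle u,\Gamma u\rangle$. Thus

$$\langle u,\Gamma u\rangle\ge cN\,E\tau^21_{\{\tau>CN^{1/b}\}}\ge cN^{1/b},$$

and (2.6) gives $\lambda_n\ge cN^{1/b}/n$.

Conversely, $\|\Gamma_l\|_{op}\le C\min(1,Na_{|l|})$ because $f$ is bounded. By (2.5),

$$\|\Sigma_n/n\|^2\le CN\sum_{k\ge0}a_k\sum_{l=0}^k\min(1,Na_l)\le CN\sum_{k\ge1}k^{-b}\min(k,N^{1/b})\le CN^{2/b}.$$

With Lemma 3.8(i) and $N\asymp n^{1/5}$, this gives $s_n\asymp\lambda_n\asymp N^{1/b}/n$, and (C) follows. Condition (B) reduces to $N=o(n^{b/(b+1)})$, which holds. ∎

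## 4. Proofs of lemmas

Write $M_k=E\,h_{X_0}\otimes h_{X_k}=\Gamma_k+f_m\otimes f_m$. The kernel of $M_k$ is nonnegative, and $\|f_m\otimes f_m\|\le\|f\|^2$.

PROOF OF LEMMA 3.1. For $f_1,f_2\in L_2$,

$$N^{-1}\iint\langle h_x,h_y\rangle^2f_1(x)f_2(y)\,dy\,dx\to D_4(\alpha)\int f_1f_2. \tag{4.1}$$

To see this, write the normalized inner integral as $\int\tilde K^2(Nx,Nx+z)f_2(x+z/N)dz$. By (2.1) and continuity of translation, it differs by $o(1)$ in $L_2$ from $d(Nx)f_2(x)$, where $d(x)=\int\tilde K^2(x,y)dy$. Since $d$ is bounded and periodic with mean $D_4(\alpha)$, Fejér's lemma gives (4.1).

Let $T=\int h_x\otimes h_x\min(f(x),1)dx$. Its kernel is nonnegative and $\|T\|_{op}\le1$. By (4.1), $\|T\|^2\le CN$ and $\langle T,\Gamma_0\rangle\ge2cN$. For $k\ne0$, nonnegativity and (2.5) give

$$\langle T,\Gamma_k\rangle\ge-\min(\|f\|^2,CNa_{|k|}).$$

The sum of these minima is $o(N)$ by dominated convergence. Hence $\langle T,\Sigma_n\rangle\ge cnN$, and the Cauchy–Schwarz inequality finishes the proof. ∎

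PROOF OF LEMMA 3.2. (i) Condition (B) says that $q_0^2/\gamma_n\to\infty$. By (2.5), $s_n$ is bounded, so $q_0^2/n^2=s_n/N\to0$. The order of $\delta_n$ is $nq_0^{-b-1}$, $nq_0^{-4}\log q_0$ or $nq_0^{-4}$ according as $b<3$, $b=3$ or $b>3$. Hence $nq_0^{-b-1}\le C\delta_n\to0$.

It follows that $nN/v=n/q_0^2=o(\Lambda)$, and that $Ne_n/v\le C(nq_0^{-b-1}+q_0^{-2}\log n)\to0$. Finally, $\Lambda^4n^{-b}\to0$ because $4(b-1)<b(b+1)$ for all $b$.

(ii) By (2.6) and (i), $\|\Gamma\|\le Cv/n$. Write $\operatorname{Cov}S_I=|I|\sum_k\theta_k\Gamma_k$, where $0\le\theta_k\le1$ and $|I|(1-\theta_k)\le\nu\min(|k|,\ell)$. If $b<2$, then

$$\big\|\operatorname{Cov}S_I-|I|\Gamma\big\|\le C\nu N\ell^{2-b}=o(\nu\ell v/n),$$

uniformly in $\ell\ge c_0q_0$.

If $b\ge2$, take $L=\lceil\sqrt N\rceil$. For any weights in $[0,1]$, the sum $\sum_k\theta_k\Gamma_k$ differs from $\sum_{|k|\le L}\theta_kM_k$ by $O(L+NL^{1-b})=O(\sqrt N)$. By nonnegativity of the kernels, the norm of the latter sum is largest when all $\theta_k=1$. Therefore $\|\sum\theta_k\Gamma_k\|\le\|\Gamma\|+C\sqrt N\le Cv/n$, by Lemma 3.1. ∎

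PROOF OF LEMMA 3.3. Define $c_{ijkl}$ by

$$\operatorname{Cov}(\langle Y_i,Y_j\rangle,\langle Y_k,Y_l\rangle)=\langle\Gamma_{k-i},\Gamma_{l-j}\rangle+\langle\Gamma_{l-i},\Gamma_{k-j}\rangle+c_{ijkl}. \tag{4.2}$$

It is an integrated fourth cumulant. Order the four indices, and split them into two groups at their largest gap $d$. If the groups are made independent, the cumulant vanishes.

This operation changes the fourth moment by at most $CN^2a_d$, by (2.4) in $\mathbb R$, $H$ or $H\otimes H$. It changes each product of second moments by at most $CN^2a_d$, by (2.5). Thus $|c_{ijkl}|\le CN^2a_d$, a bound which is trivial for $d=0$. At most $C\ell(d+1)^2$ quadruples in $\{1,\ldots,\ell\}^4$ have largest gap $d$. This proves the first assertion.

Let $D=\sum_{|i-j|\le1}\langle V_{0i},V_{0j}\rangle$. The first two terms of (4.2) contribute at most $C\sum_{i,k}\|E\,V_{0i}\otimes V_{0k}\|^2$ to $\operatorname{Var}D$. For $|i-k|\le1$ the norm is at most $Cqv/n$, by (2.3) and Lemma 3.2. Otherwise it is at most

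$$CNq^{2-b}(|i-k|-1)^{-b}\le C(qv/n)(|i-k|-1)^{-b}.$$

This contribution is therefore $O(v^2q/n)$.

In the cumulant terms, the two indices of each inner product differ by less than $2q$. A gap $d\ge2q$ must then separate the two pairs. So there are at most $Cn\min(d+1,q)^2$ quadruples with largest gap $d$, and these terms contribute $O(v^2\delta_n)$.

Finally, $D$ contains every pair of indices at distance at most $q$. Hence $|E\|S_n\|^2-ED|\le CnNq^{1-b}\le Cv\delta_n$. ∎

PROOF OF LEMMA 3.4. Let $D^{(r)}=\sum_{|i-j|\le1}\langle V_{ri},V_{rj}\rangle$. The difference $D^{(r+1)}-D^{(r)}$ involves only pairs of level $r$ with $|i-j|\in\{2,3\}$. At level $R$, at most $2J^3$ unordered pairs of cells do not lie in two different blocks. Telescoping gives

$$\|S_n\|^2-D^{(0)}-2v\sum_{j<k}\langle u_j,u_k\rangle=2\sum_{r=0}^R\sum_j\langle Z_{rj},V_{rj}\rangle. \tag{4.3}$$

Here $Z_{rj}$ is a sum of $\nu_{rj}$ of the variables $V_{ri}$ with $i\le j-2$. We have $\nu_{rj}\le2$ for $r<R$, and $\sum_j\nu_{Rj}\le2J^3$. By Lemma 3.3 it suffices to estimate the right side of (4.3).

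Call a cell of level $r$ *bad* if $\|V_{rj}\|^2>2^rv$, and let $p_r$ be the largest probability of this event over $j$. Since $E\|V_{rj}\|^2\le CN\ell_r=o(2^rv)$, Chebyshev's inequality and Lemmas 3.2 and 3.3 give

$$\sum_r\frac n{\ell_r}p_r\le C\sum_r4^{-r}\Big(\frac{\ell_r}n+nq_0^{-4}\sum_{k\le\ell_r}k^{2-b}\Big)\le C\Big(\frac qn+\delta_n\Big)\to0. \tag{4.4}$$

Let $\bar V_{rj}$ and $\bar Z_{rj}$ equal $V_{rj}$ and $Z_{rj}$ when none of their respective cells is bad, and zero otherwise. By (4.4), the summands in (4.3) may be replaced by $\eta_{rj}=\langle\bar Z_{rj},\bar V_{rj}\rangle$. Put $\hat\eta_{rj}=E(\eta_{rj}|\mathcal F_{(j-2)\ell_r})$.

By (2.3), $\|E\bar V_{rj}\|^2\le p_r\|\operatorname{Cov}V_{rj}\|$. With (2.4) and Lemma 3.2(ii), this yields

$$E|\hat\eta_{rj}|\le C_J2^rv\ell_r^{-b}+E|\langle Z_{rj},E\bar V_{rj}\rangle|\le C_Jv\big(2^r\ell_r^{-b}+p_r^{1/2}\ell_r/n\big).$$

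There are at most $2n/\ell_r$ cells of level $r$, and $p_r=o(\ell_r/n)$ uniformly in $r$ by (4.4). Hence

$$\sum_{r,j}E|\hat\eta_{rj}|\le C_Jv\sum_r\big(\delta_n2^{-rb}+p_r^{1/2}\big)=o(v).$$

Next, (2.4) in $H\otimes H$ and Lemma 3.2(ii) give

$$E\eta_{rj}^2\le C\nu_{rj}(\ell_rv/n)^2+C_J4^rv^2\ell_r^{-b}.$$

For fixed $r$, the variables $\eta_{rj}-\hat\eta_{rj}$ with $j$ of a given parity are martingale differences. The $L_2$ norm of $v^{-1}\sum_j(\eta_{rj}-\hat\eta_{rj})$ is therefore at most

$$C\frac{\ell_r}n\Big(\sum_j\nu_{rj}\Big)^{1/2}+C_J\delta_n^{1/2}2^{-r(b-1)/2}.$$

The second terms sum to $o(1)$. The first terms sum to at most $C/J$ over $r<R$, and the one for $r=R$ is at most $CJ^{-1/2}$. ∎

PROOF OF LEMMA 3.5. We begin with two martingale bounds. For a Hilbert space martingale with differences $m_j$, the Burkholder–Rosenthal inequality (Pinelis (1994), Theorem 4.1) gives

$$E\Big\|\sum m_j\Big\|^4\le CE\Big(\sum E_{j-1}\|m_j\|^2\Big)^2+C\sum E\|m_j\|^4. \tag{4.5}$$

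Let $M=\sum m_j$ and $\Theta=\sum E_{j-1}(m_j\otimes m_j)$. Suppose that $\|m_j\|^2\le\beta$ and $\|\Theta\|\le\beta$ almost surely. For positive semidefinite $T$, apply (4.5) to $T^{1/2}M$. Both $\langle T,\Theta\rangle$ and $\langle m_j,Tm_j\rangle$ are at most $\beta\|T\|$, so

$$E\langle M,TM\rangle^2\le C\beta\|T\|\langle T,E\Theta\rangle\le C\beta^2\|T\|^2. \tag{4.6}$$

Let $M'$ be an independent martingale satisfying the same bounds, with $\Theta'$ defined likewise. Apply (4.5) given $M'$. Then apply (4.6) to $M'$, with $T=\Theta$ and with $T=m_j\otimes m_j$. This gives

$$E\langle M,M'\rangle^4\le CE\langle M',\Theta M'\rangle^2+C\sum_jE\langle M',m_j\rangle^4\le C\beta^4+C\beta^2\langle E\Theta,E\Theta'\rangle\le C\beta^4. \tag{4.7}$$

Now cut $\{1,\ldots,p\}$ into intervals of length $\ell=\lceil q_0J^{-1/2}\rceil$, the last possibly shorter. Let $V_j$ be the sum of $Y_i/\sqrt v$ over the $j$th interval. Then $\|V_j\|^2\le C/J$, and $\sum_j\|\operatorname{Cov}V_j\|\le C/J$ by Lemma 3.2(ii).

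Let $\mathcal G_j$ be generated by the observations in the first $j$ intervals, and let it be trivial for $j\le0$. Put $\hat V_j=E(V_j|\mathcal G_{j-2})$ and $d_j=V_j-\hat V_j$. For $i\le j$ we have $E\langle\hat V_i,\hat V_j\rangle=E\langle\hat V_i,V_j\rangle$. By (2.4),

$$E\Big\|\sum_j\hat V_j\Big\|^2\le Cn\ell^{-b-1}\to0. \tag{4.8}$$

Put $\Theta_j=E(d_j\otimes d_j|\mathcal G_{j-2})$ and $\omega_j=\|E(V_j\otimes V_j|\mathcal G_{j-2})-\operatorname{Cov}V_j\|$. Then $\|\Theta_j\|\le\|\operatorname{Cov}V_j\|+\omega_j$. Again by (2.4), $E\sum\omega_j\le Cn\ell^{-b-1}\to0$.

Let $\chi_j$ be the indicator of $\{\omega_1+\cdots+\omega_j\le1/J\}$, which is $\mathcal G_{j-2}$-measurable, and put $z=\sum\chi_jd_j$. The even and the odd terms of $z$ form two martingales satisfying the bounds above with $\beta=C/J$. By (4.6) and (4.7), $z$ has the properties in (ii). Also $E\|z\|^2\le CnN/v=o(\Lambda)$.

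Separating parities once more,

$$\Big\|\operatorname{Cov}\sum_j(1-\chi_j)d_j\Big\|\le2E\sum_j(1-\chi_j)\|\Theta_j\|\le CP\Big(\sum\omega_j>1/J\Big)+2E\sum\omega_j\to0.$$

Together with (4.8), this shows that $\|\operatorname{Cov}(u_1-z)\|\to0$.

Finally let $F=\{\|z\|^2\le\Lambda\}$ and $w=z1_F-Ez1_F$. By Jensen's inequality, $w$ inherits (ii) and the second moment bound. With primes denoting an independent copy,

$$\|\operatorname{Cov}(z-w)\|^2\le E\langle z,z'\rangle^21_{F^c}1_{F'^c}\le(E\langle z,z'\rangle^4)^{1/2}P(F^c)\to0.$$

This proves (i). ∎

PROOF OF LEMMA 3.6. For independent data, $nE\zeta_1^2\le1$, and $|\zeta_i|\le C\|g\|\to0$ by Lemma 3.1. The first assertion follows, and $x'=x_1$ satisfies $Ex'^4\le CJ^{-2}$.

Otherwise $|\zeta_i|\le Cn^{-1/2}$, and the first assertion follows from (2.4). For fixed $L$ put $x''=\sum_{i\le p}E(\zeta_i|X_j,1\le j\le i-L)$ and $x'=x_1-x''$. As in (4.8), $Ex''^2\le CL^{1-b}/J$. The variable $x'$ is a sum of $L$ martingales with differences bounded by $Cn^{-1/2}$, so $Ex'^4\le C_LJ^{-2}$. Choose $L$ so that $Ex''^2\le\varepsilon^2/(4J)$.

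In both cases, obtain $y$ by truncating $x'$ at a sufficiently large multiple of $J^{-1/2}$, depending on $\varepsilon$, and centring. ∎

PROOF OF LEMMA 3.7. Diagonalizing the covariance gives

$$(I_n^*-EI_n)/s_n\overset{\mathcal D}{=}\sum_j\{c_{nj}(Z_j^2-1)+d_{nj}Z_j\},\qquad \sum_j(2c_{nj}^2+d_{nj}^2)=1,$$

where $\lambda_n/s_n=c_{n1}\ge c_{n2}\ge\cdots\ge0$. Choose a subsequence along which every coefficient converges.

The logarithm of the characteristic function of $c(Z^2-1)+dZ$ is

$$-itc-\tfrac12\log(1-2itc)-\frac{t^2d^2}{2(1-2itc)}=-\tfrac12t^2(2c^2+d^2)(1+O(|t|c)).$$

Since $c_{nj}\le j^{-1/2}$, the limit is (3.1) with $d_0^2=1-\sum_{j\ge1}(2c_j^2+d_j^2)$. It has variance one. It is continuous because it has an independent summand with a continuous law. Its third cumulant is $\sum_j(8c_j^3+6c_jd_j^2)$, which is positive unless $c_1=0$. ∎

PROOF OF LEMMA 3.8. (i) Integrating $f(x+t)+f(x-t)\ge2f(x)-Ct^2$ over $0\le t\le1$ shows that $f$ is bounded. If $f''(X_0)$ were constant, $f$ would be a polynomial of degree at most two on each component of $\{f>0\}$. Such a component would be bounded by integrability, with $f=f'=0$ at both ends. This is impossible.

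By (2.2) and Taylor's formula, $N^2g$ is uniformly bounded and tends to $\mu f''$ almost everywhere. Hence $\psi_m=N^2K_mg-\mu f''$ is uniformly bounded, and

$$E|\psi_m(X_0)|\le\int|N^2g-\mu f''|f_m+\mu\int|K_mf''-f''|f\to0.$$

Here we used $f_m\to f$ in $L_1$ and Lebesgue's differentiation theorem. It follows that

$$n^{-1}\operatorname{Var}\sum_{i\le n}\psi_m(X_i)\le\sum_k\min\big(Ca_{|k|},E\psi_m^2(X_0)\big)\to0.$$

Since $\langle g,\Sigma_ng\rangle=\operatorname{Var}\sum_{i\le n}K_mg(X_i)$, the stated limit follows.

(ii) We have $\|\Gamma_l\|_{op}\le\varrho_{|l|}\|f\|_\infty$, so (2.5) gives $|\langle\Gamma_k,\Gamma_l\rangle|\le CNa_{|k|}\varrho_{|l|}$. By (D), the lags $|k|>L$ contribute to $\Sigma_n/n$ a term of norm at most $\epsilon_L\sqrt N$, where $\epsilon_L\to0$ as $L\to\infty$.

Fix $k\ne0$, and let $\varphi$ be the density of $(X_0,X_k)$. Split $M_k=M'+M''$ according as $\varphi(X_0,X_k)\le t$ or not. Then $\|M'\|^2\le\iint\varphi^21_{\{\varphi\le t\}}\le t$. The operator $M''$ has operator norm at most $\|f\|_\infty$ and trace norm at most $CN\,P(\varphi(X_0,X_k)>t)$, and $\|M''\|^2$ is bounded by their product. Since $t$ is arbitrary, $\|\Gamma_k\|=o(\sqrt N)$.

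Thus $\|\Sigma_n/n-\Gamma_0\|=o(\sqrt N)$. Both assertions now follow from (4.1) and $\|\Gamma_0\|_{op}\le\|f\|_\infty$. ∎

PROOF OF LEMMA 3.9. Stationarity is clear. Let $A_i$ be the time elapsed since the start of the run containing $i$. This is a stationary Markov chain with $P(A_0\ge k)=O(k^{-b})$. From state $j$ it returns to zero with probability $1-((j+1)/(j+2))^{b+1}$, which decreases in $j$.

We use the failure rate coupling (Lindvall (1986)). Start two copies independently from the stationary law, and drive them by the same uniform variables. They merge no later than the first return to zero of the copy with the larger initial state. Hence the strong mixing coefficient of $(A_i)$ at lag $k$ is at most $2P(A_0\ge k)$.

Generate the filling of each run from an independent auxiliary variable attached to its starting point. Outside an event of probability $O(k^{-b})$, runs start in both $(0,k/3]$ and $(2k/3,k]$. Then $(X_i)_{i\le0}$ is determined by the states and auxiliary variables with index at most $k/3$. Likewise $(X_i)_{i\ge k}$ is determined by those with index above $2k/3$. Therefore $a_k=O(k^{-b})$. ∎
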